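\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{Positive Definite Block Diagonal Preconditioners with the Fewest Eigenvalues
for Saddle Point Systems with a Rank-Deficient Leading Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
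We study nonsingular symmetric saddle point matrices with a zero trailing block of order $m$ and a positive semidefinite leading block of nullity $k$. For $0<k<m$ we give an explicit positive definite block diagonal preconditioner that leaves only the eigenvalues $-1$, $1$, and $2$. Earlier preconditioners of this type either need a further rank assumption or leave four eigenvalues. We show that three is the least possible number, and we determine every spectrum that a positive definite block diagonal preconditioner can produce. We then allow a singular negative semidefinite trailing block. With both diagonal blocks singular, the least number of distinct eigenvalues is two, three, or four, and we give an exact rank criterion for each case.
\end{abstract}

\section{Introduction}
We are interested in linear systems whose coefficient matrix is
\begin{equation}\label{eq:K}
\K=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},
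\end{equation}
with $A\in\R^{n\times n}$ positive semidefinite, $B\in\R^{m\times n}$, and $1\le m\le n$. Definite and semidefinite matrices are always understood to be symmetric. We take $\K$ to be nonsingular, which means that $\rank(B)=m$ and $\ker(A)\cap\ker(B)=\{0\}$ \cite[Theorem 3.2]{BGL}. The nullity $k=\nulls(A)$ is therefore at most $m$. A preconditioner is called \emph{ideal} if the number of distinct eigenvalues that it leaves does not grow with $n$ and $m$. When the preconditioner is positive definite, this number bounds the MINRES iteration count in exact arithmetic.

Ideal block diagonal preconditioners are classical at the two ends of the range of $k$. Murphy, Golub, and Wathen \cite{MGW} treat $k=0$, and Greif and Sch\"otzau \cite{GS} obtain the two eigenvalues $\pm1$ when $k=m$; see also \cite{EG15}. For $0<k<m$, Bradley \cite{Bradley} gave two preconditioners that leave three eigenvalues. One, $\Pc_{3,T}$, applies to every $\K$, but it is neither block diagonal nor positive definite. The other, $\Pc_{3,D}$, has both properties, but its analysis needs the following assumption.

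\begin{definition}[Minimal independence \cite{Bradley}]
The block $B$ is \emph{minimally independent} if its rows can be split into $B_1\in\R^{(m-k)\times n}$ and $B_2\in\R^{k\times n}$ so that every row of $B_1$ belongs to the row space of $A$.
\end{definition}

Bradley and Greif \cite{BG24} later dispensed with this assumption, at the price of a fourth eigenvalue. Their preconditioner $\mathcal{M}_k$ is the augmented Schur complement preconditioner of \cite{GGV} with a weight matrix of rank $k$. To our knowledge, it is the best result so far for positive definite block diagonal preconditioning at a general nullity. Our aim is to find out exactly what this class of preconditioners can achieve.

\begin{definition}[Attainable spectrum]
A list of $n+m$ real numbers is \emph{attainable} for $\K$ if it is the spectrum of $\Pc^{-1}\K$, with multiplicities, for some $\Pc=\diag(M,N)$ with $M\in\R^{n\times n}$ and $N\in\R^{m\times m}$ positive definite. We write $\kappa(\Pc^{-1}\K)$ for the ratio of the largest to the smallest modulus of an eigenvalue.
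\end{definition}

In Section~\ref{sec:prec} we construct a preconditioner $\Pc_*$ that gives the spectrum of $\Pc_{3,D}$ without minimal independence and that uses the same solves as $\mathcal{M}_k$ (Theorem~\ref{thm:main}). Table~\ref{tab:summary} compares it with the earlier ones. Section~\ref{sec:spectra} characterizes all attainable spectra (Theorem~\ref{thm:spectra}). It also proves that $\Pc_*$ is optimal for $0<k<m$ in two senses. No block diagonal preconditioner gives a minimal polynomial of lower degree. If $n>m$, no positive definite block diagonal preconditioner that augments $A$ by a positive semidefinite matrix of rank less than $m$ gives a smaller $\kappa$. Section~\ref{sec:three} returns to the $3\times3$ blocking of \cite{Bradley} and finds the spectrum left by $\Pc_{3,D}$ when minimal independence fails, a question posed at the end of that paper. Section~\ref{sec:C} replaces the zero block by $-C$, with $A$ and $C$ both singular and positive semidefinite, and determines the least attainable number of distinct eigenvalues for every such nonsingular matrix (Theorem~\ref{thm:C}).

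\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
 & $\Pc_{3,D}$ \cite{Bradley} & $\Pc_{3,T}$ \cite{Bradley} & $\mathcal{M}_k$ \cite{BG24} & $\Pc_*$ \eqref{eq:Pstar}\\ \hline
Minimal independence assumed? & yes & no & no & no\\
Positive definite and block diagonal? & yes & no & yes & yes\\
Distinct eigenvalues & $-1,1,2$ & $1,\frac{1\pm\sqrt5}{2}$ & $\pm1,\frac{1\pm\sqrt5}{2}$ & $-1,1,2$\\
$\kappa$ & $2$ & $2.618\ldots$ & $2.618\ldots$ & $2$
\end{tabular}
\caption{Ideal preconditioners for the matrix \eqref{eq:K} when $0<k<m$.}\label{tab:summary}
\end{table}

Throughout, $(x;y)$ is the column vector obtained by stacking $x$ on $y$, and the columns of $Z_A$ form a basis of $\ker(A)$.

\section{A preconditioner for arbitrary nullity}\label{sec:prec}

Let $W\in\R^{m\times m}$ be a positive semidefinite matrix of rank $k$ for which $A_W$ below is positive definite, and put
\[
A_W=A+B^TWB,\qquad S=BA_W^{-1}B^T .
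\]
Such a $W$ always exists. Indeed, $BZ_A$ has rank $k$, and we may take the diagonal matrix of zeros and ones that selects $k$ independent rows of $BZ_A$. In this notation $\mathcal{M}_k=\diag(A_W,S)$. We define
\begin{equation}\label{eq:Pstar}
\Pc_*=\begin{bmatrix}A_W&0\\0&N_W\end{bmatrix},\qquad N_W=\tfrac12\,(S+SWS).
\end{equation}
Both blocks are positive definite. The first two identities of the next lemma are essentially those used in \cite{EG15,Bradley}.

\begin{lemma}\label{lem:WSW}
We have $AA_W^{-1}B^TW=0$, $\;WSW=W$, and $N_W^{-1}=2S^{-1}-W$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise write $W=FF^T$ with $F\in\R^{m\times k}$. Then $A_WZ_A=B^TF(F^TBZ_A)$. The left side has rank $k$, so $F^TBZ_A$ is invertible and
\[
A_W^{-1}B^TF=Z_A(F^TBZ_A)^{-1}.
\]
Multiplying on the left by $A$ gives the first identity. Multiplying by $F^TB$ gives $F^TSF=I$, and hence the second. Finally, $(S+SWS)(2S^{-1}-W)=2I+SW-SWSW=2I$.
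\end{proof}

Applying $\Pc_*^{-1}$ thus takes one solve with $A_W$, one solve with $S$, and one product with $W$.

\begin{theorem}\label{thm:main}
Let $\K$ in \eqref{eq:K} be nonsingular with $\nulls(A)=k$. Let $W$ be positive semidefinite of rank $k$, with $A_W$ positive definite. Then $\Pc_*^{-1}\K$ is diagonalizable, and its eigenvalues are $-1$, $1$, and $2$, with multiplicities $m$, $n-m+k$, and $m-k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:WSW}, $WS$ is a projector onto $\range(W)$. Choose a basis $y_1,\dots,y_m$ of $\R^m$ with $WSy_j=y_j$ for $j\le k$ and $WSy_j=0$ for $j>k$. Put $x_j=A_W^{-1}B^Ty_j$. The vectors $Bx_j=Sy_j$ are independent, so $\R^n=\ker(B)\oplus\operatorname{span}\{x_1,\dots,x_m\}$.

If $x\in\ker(B)$, then $\K(x;0)=\Pc_*(x;0)$. This gives the eigenvalue $1$ with multiplicity $n-m$.

For every $j$ we have $\K(0;y_j)=\Pc_*(x_j;0)$. If $j\le k$, then $Ax_j=0$ by Lemma~\ref{lem:WSW}, and $Bx_j=Sy_j=N_Wy_j$. Hence $\K(x_j;0)=\Pc_*(0;y_j)$. If $j>k$, then $Ax_j=A_Wx_j-B^TWSy_j=A_Wx_j$ and $Bx_j=2N_Wy_j$. Hence $\K(x_j;0)=\Pc_*(x_j;2y_j)$. So the plane with basis $(x_j;0)$, $(0;y_j)$ is invariant under $\Pc_*^{-1}\K$, which acts on it as
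\begin{equation}\label{eq:planes}
\begin{bmatrix}0&1\\1&0\end{bmatrix}\quad(j\le k),\qquad\qquad
\begin{bmatrix}1&1\\2&0\end{bmatrix}\quad(j>k).
\end{equation}
The first matrix has eigenvalues $1,-1$ and the second has eigenvalues $2,-1$. These planes and $\ker(B)\times\{0\}$ together span $\R^{n+m}$.
\end{proof}

\begin{remark}
The idea of using a factor $\frac12$ to merge two negative eigenvalues comes from \cite{Bradley}. It has to act on the second family of planes only. If $N_W$ is replaced by $S/c$ with a scalar $c>0$, both lower left entries in \eqref{eq:planes} become $c$. The polynomials $\lambda^2-c$ and $\lambda^2-\lambda-c$ have four distinct roots, so for $0<k<m$ no scalar rescaling of $S$ in $\mathcal{M}_k$ removes the fourth eigenvalue.
\end{remark}

\section{The attainable spectra}\label{sec:spectra}

\subsection{Two reductions}
The first two lemmas will be needed again in Section~\ref{sec:C}, so we state them for
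\begin{equation}\label{eq:KC}
\K_C=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}.
\end{equation}
Here $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are positive semidefinite and $\K_C$ is nonsingular. We assume nothing else about $B$, and we allow $m>n$. Attainability is defined as for $\K$.

We call $\K_C$ and $X^T\K_CX$ \emph{block congruent} if $X=\diag(X_1,X_2)$ is nonsingular, with blocks of orders $n$ and $m$. Block congruent matrices have the same attainable lists, as one sees by replacing $\Pc$ with $X^T\Pc X$. We call the first $n$ coordinates \emph{leading} and the others \emph{trailing}. In a direct sum we collect the leading coordinates of all summands into the leading block. Attainable lists of the summands then concatenate to an attainable list of the sum.

The next proof uses the contragredient diagonalization of two semidefinite matrices, which is familiar from balanced realizations in control theory \cite[Chapter 3]{ZDG}.

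\begin{lemma}\label{lem:canon}
The matrix $\K_C$ is block congruent to a direct sum of blocks $[1]$ on a leading coordinate, blocks $[-1]$ on a trailing coordinate, and blocks
\[
E(a,c)=\begin{bmatrix}a&1\\1&-c\end{bmatrix},\qquad a\in\{0,1\},\quad c\ge0,
\]
on one leading and one trailing coordinate.
\end{lemma}
\begin{proof}
If $x\in\ker(B)$ and $x^TAx=0$, then $\K_C(x;0)=0$ and so $x=0$. Thus $A$ is positive definite on $\ker(B)$. Take an $A$-orthonormal basis of $\ker(B)$, and complete it with a basis of the $A$-orthogonal complement of $\ker(B)$. This splits off blocks $[1]$. The same step with $C$ and $\ker(B^T)$ splits off blocks $[-1]$.

The off-diagonal block that remains is square and nonsingular, so we may assume $B=I$. Congruence by $\diag(X,X^{-T})$ keeps $B=I$ and maps $(A,C)$ to $(X^TAX,\,X^{-1}CX^{-T})$. We use it first to make $A=\diag(I,0)$, and we partition $C$ conformally. Since $C$ is semidefinite, $FC_{11}=C_{21}$ for some $F$. The choice $X=\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]$ preserves $A$ and makes $C$ block diagonal. An orthogonal block diagonal $X$ then preserves $A$ and makes $C$ diagonal.
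\end{proof}

Each $E(a,c)$ has negative determinant. Every attainable list therefore consists of $n$ positive and $m$ negative numbers, which we write as $(\lambda,-\mu)$ with
\[
\lambda_1\ge\dots\ge\lambda_n>0,\qquad \mu_1\ge\dots\ge\mu_m>0 .
\]
When $C=0$, the canonical form has $n-m$ blocks $[1]$, $k$ blocks $E(0,0)$, and $m-k$ blocks $E(1,0)$. Hence \emph{all nonsingular matrices \eqref{eq:K} with the same $n$, $m$, and $k$ are block congruent.}

Given a list $(\lambda,-\mu)$, put $\Lambda=\diag(\lambda_i)$ and $\Omega=\diag(\mu_j)$. For $G\in\R^{n\times m}$ define
\begin{equation}\label{eq:KG}
\K[G]=\begin{bmatrix}\Lambda-G\Omega G^T&\Lambda G+G\Omega\\ G^T\Lambda+\Omega G^T&G^T\Lambda G-\Omega\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:graph}
Each $\K[G]$ is nonsingular. The list $(\lambda,-\mu)$ is attainable for $\K_C$ if and only if $\K_C$ is block congruent to $\K[G]$ for some $G$.
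\end{lemma}
\begin{proof}
Let $D=\diag(\Lambda,-\Omega)$ and $T=\left[\begin{smallmatrix}I&G\\-G^T&I\end{smallmatrix}\right]$. Then $\K[G]=T^TDT$, and $T^TT=\diag(I+GG^T,\,I+G^TG)$ is positive definite and block diagonal. Since $(T^TT)^{-1}\K[G]=T^{-1}DT$, the matrix $\K[G]$ is nonsingular and the list is attainable for it.

Conversely, suppose that a positive definite block diagonal $\Pc$ attains the list for $\K_C$. Then $\Pc=Q^TQ$ and $\K_C=Q^TDQ$ for some nonsingular $Q=[\,Q_1\ \ Q_2\,]$, where $Q_2$ has $m$ columns. In particular $Q_1^TQ_2=0$ and $Q_2^TDQ_2=-C$. A nonzero vector $v$ whose last $m$ entries vanish has $v^TDv>0$, so it is not in $\range(Q_2)$. The bottom $m\times m$ block $X_2$ of $Q_2$ is therefore nonsingular, and $Q_2=\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]X_2$ for some $G$. The orthogonal complement of $\range(Q_2)$ is the range of $\left[\begin{smallmatrix}I\\-G^T\end{smallmatrix}\right]$. Hence $Q=T\diag(X_1,X_2)$ with $X_1$ nonsingular.
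\end{proof}

\subsection{Characterization of the spectra}
We need a fact about semidefinite perturbations of a given rank. It belongs to the theory developed by Thompson \cite{Thompson} and by Li and Poon \cite{LP}. We prove the version that we use, in which the matrices are real and the rank is prescribed exactly.

\begin{lemma}\label{lem:rank}
Let $\xi_1\ge\dots\ge\xi_n$, let $\eta_1\ge\dots\ge\eta_n$, and let $0\le r\le n$. There are real symmetric matrices $X$ and $Y$ with these respective eigenvalues and with $X-Y$ positive semidefinite of rank $r$ if and only if
\[
\xi_i\ge\eta_i\ \ (1\le i\le n),\qquad \xi_{i+r}\le\eta_i\ \ (1\le i\le n-r),\qquad \#\{i:\xi_i>\eta_i\}\ge r .
\]
\end{lemma}
\begin{proof}
The first two conditions are necessary by Weyl's inequalities \cite[Section 4.3]{HJ}. For the third, suppose that $\xi_i=\eta_i$. The span of orthonormal eigenvectors of $Y$ for $\eta_1,\dots,\eta_i$ and the span of orthonormal eigenvectors of $X$ for $\xi_i,\dots,\xi_n$ share a unit vector $v$. Then $\eta_i\le v^TYv\le v^TXv\le\xi_i$, and equality throughout forces $Yv=\eta_iv=Xv$. Restricting to $v^\perp$ deletes the $i$th entry of both lists and lowers $\nulls(X-Y)$ by one. By induction, $n-r\ge\#\{i:\xi_i=\eta_i\}$.

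Now assume the three conditions. If $r=0$ the lists coincide, and we take $X=Y$. Otherwise, split $\{i:\xi_i>\eta_i\}$ according to the residue of $i$ modulo $r$, and subdivide until there are exactly $r$ nonempty classes. If $i<j$ are in the same class, then $\xi_j\le\xi_{i+r}\le\eta_i$. After relabeling, each class thus satisfies
\[
\xi_1>\eta_1\ge\xi_2>\eta_2\ge\dots\ge\xi_s>\eta_s .
\]
These inequalities allow us to define a real vector $z$ by
\[
z_j^2=-\prod_{l}(\eta_j-\xi_l)\Big/\prod_{l\ne j}(\eta_j-\eta_l).
\]
The characteristic polynomial of $\diag(\eta_j)+zz^T$ is $\prod_l(t-\eta_l)-\sum_jz_j^2\prod_{l\ne j}(t-\eta_l)$. It is monic and agrees with $\prod_l(t-\xi_l)$ at the $s$ distinct points $\eta_j$, so the two polynomials are equal. Comparing traces shows that $z\ne0$. We obtain $X$ and $Y$ as the direct sums of these $r$ pairs and of the pairs of $1\times1$ blocks $[\xi_i]=[\eta_i]$ for the other indices.
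\end{proof}

\begin{theorem}\label{thm:spectra}
Let $\K$ in \eqref{eq:K} be nonsingular with $\nulls(A)=k$. The list $(\lambda,-\mu)$ is attainable for $\K$ if and only if
\begin{itemize}
\item[(a)] $\lambda_i\ge\mu_i$ for $1\le i\le m$, with equality for at most $k$ indices, and
\item[(b)] $\lambda_{n-k+i}\le\mu_i$ for $1\le i\le k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:canon} and~\ref{lem:graph}, the list is attainable exactly when some $\K[G]$ has a zero trailing block and a positive semidefinite leading block of nullity $k$. Substitute $U=\Lambda^{1/2}G\Omega^{-1/2}$. The trailing block vanishes if and only if $U^TU=I$, and the leading block is congruent to
\[
\Lambda^{1/2}(\Lambda-G\Omega G^T)\Lambda^{1/2}=\Lambda^2-U\Omega^2U^T .
\]
As $U$ runs over the $n\times m$ matrices with orthonormal columns, $U\Omega^2U^T$ runs over all symmetric matrices with eigenvalues $\mu_1^2,\dots,\mu_m^2,0,\dots,0$. Apply Lemma~\ref{lem:rank} with $r=n-k$, with $\xi_i=\lambda_i^2$, and with these eigenvalues as the $\eta_i$. Since $\xi_i>\eta_i=0$ for $i>m$, the first and third conditions of the lemma become (a). The second becomes (b).
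\end{proof}

\subsection{Optimality of $\Pc_*$}
In the following corollary, a superscript in parentheses denotes a multiplicity.

\begin{corollary}\label{cor:three}
Let $0<k<m$. Every attainable list for $\K$ has at least three distinct values. Up to a positive factor, the attainable lists with exactly three are
\begin{itemize}
\item[(i)] $p^{(s)},\ 1^{(n-s)},\ (-1)^{(m)}$, where $p>1$ and $m-k\le s\le n-k$;
\item[(ii)] $p^{(s)},\ q^{(n-s)},\ (-1)^{(m)}$, where $p>1>q>0$ and $m\le s\le n-k$;
\item[(iii)] $1^{(n)},\ (-1)^{(k)},\ (-q)^{(m-k)}$, where $0<q<1$.
\end{itemize}
\end{corollary}
\begin{proof}
In a list with at most three values, one of the two signs carries a single value, which we scale to have modulus $1$. If all $\mu_j=1$, conditions (a) and (b) say that $\lambda_{m-k}>1$, $\lambda_m\ge1$, and $\lambda_{n-k+1}\le1$. This gives (i) and (ii). If all $\lambda_i=1$, they say that $\mu_1=\dots=\mu_k=1>\mu_{k+1}$. This gives (iii).
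\end{proof}

Giving up definiteness or symmetry of the blocks does not lower the degree of the minimal polynomial.

\begin{proposition}\label{prop:degree}
Let $0<k<m$, and let $\Pc=\diag(M,N)$ with any nonsingular $M\in\R^{n\times n}$ and $N\in\R^{m\times m}$. Then the minimal polynomial of $\Pc^{-1}\K$ has degree at least three.
\end{proposition}
\begin{proof}
Suppose that $(\Pc^{-1}\K)^2=\alpha\,\Pc^{-1}\K+\beta I$. The off-diagonal blocks of this identity give
\[
BM^{-1}A=\alpha B,\qquad AM^{-1}B^T=\alpha B^T .
\]
A nonzero $x\in\ker(A)$ has $Bx\neq0$, so the first equation forces $\alpha=0$. By the second, $\ker(A)$ contains the $m$-dimensional range of $M^{-1}B^T$. This contradicts $k<m$.
\end{proof}

The attraction of a rank-$k$ weight is that it modifies $A$ less than a full augmentation does. The next result shows that, short of an augmentation of rank $m$, the value $\kappa=2$ of Theorem~\ref{thm:main} cannot be improved.

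\begin{theorem}\label{thm:kappa}
Let $n>m$, and let $\Pc=\diag(A+R,N)$ be positive definite, where $R$ is positive semidefinite and $\rank(R)<m$. Then $\kappa(\Pc^{-1}\K)\ge2$.
\end{theorem}
\begin{proof}
Let $(\lambda,-\mu)$ be the spectrum of
\[
\hat\K=\Pc^{-1/2}\K\Pc^{-1/2}=\begin{bmatrix}I-\hat R&\hat B^T\\ \hat B&0\end{bmatrix},\qquad \hat R=(A+R)^{-1/2}R\,(A+R)^{-1/2}.
\]
Since $\rank(\hat R)<m$, there is a $y\ne0$ such that $w=\hat B^Ty$ satisfies $\hat Rw=0$. Note that $w\ne0$. For $v=(0;y)$ we have $\hat\K v=(w;0)$, and so
\[
v^T\hat\K v=0,\qquad v^T\hat\K^2v=v^T\hat\K^3v=w^Tw .
\]
The polynomial $\phi(t)=t(t+\mu_m)(\lambda_1-t)$ is nonnegative at every eigenvalue of $\hat\K$. Therefore
\[
0\le v^T\phi(\hat\K)v=(\lambda_1-\mu_m-1)\,w^Tw,
\]
which gives $\lambda_1\ge1+\mu_m$.

The Rayleigh quotient of $\hat\K$ is at most $1$ on the $n$-dimensional space $\ker(\hat B)\times\R^m$. Because $2n>n+m$, this space meets the span of the eigenvectors for $\lambda_1,\dots,\lambda_n$ nontrivially. Hence $\lambda_n\le1$, and $\kappa\ge(1+\mu_m)/\min(\mu_m,1)\ge2$.
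\end{proof}

\section{Block $3\times3$ preconditioners without minimal independence}\label{sec:three}

In this section $0<k<m$. The rows of $B$ are split into $B_1\in\R^{(m-k)\times n}$ and $B_2\in\R^{k\times n}$, subject only to $\ker(A)\cap\ker(B_2)=\{0\}$. We take $W=\diag(0,W_2^{-1})$, where $W_2\in\R^{k\times k}$ is positive definite, and we write $S_{ij}=B_iA_W^{-1}B_j^T$. Lemma~\ref{lem:WSW} shows that $S_{22}=W_2$ and that the columns of $A_W^{-1}B_2^T$ form a basis of $\ker(A)$. The preconditioner of \cite{Bradley} is
\[
\Pc_{3,D}=\diag\bigl(A_W,\ \tfrac12S_{11},\ W_2\bigr).
\]
The rows of $B_1$ lie in the row space of $A$ exactly when $B_1Z_A=0$, that is, when $S_{12}=0$. In that case $N_W=\diag(\frac12S_{11},W_2)$, so $\Pc_*=\Pc_{3,D}$, and Theorem~\ref{thm:main} contains the result of \cite{Bradley} on $\Pc_{3,D}$. We now describe what happens otherwise.

\begin{theorem}\label{thm:P3D}
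Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $S_{11}^{-1/2}S_{12}W_2^{-1/2}$. Then $r=\rank(B_1Z_A)$ and $0<\sigma_j<1$. The spectrum of $\Pc_{3,D}^{-1}\K$ consists of $-1$, $1$, and $2$, with multiplicities $m-2r$, $n-m+k$, and $m-k-r$, together with the three roots of
\begin{equation}\label{eq:cubic}
(\lambda+1)^2(2-\lambda)=2\sigma_j^2
\end{equation}
for each $j$. These roots lie in $(-\sqrt3,-1)$, $(-1,0)$, and $(\sqrt3,2)$. In particular, $\Pc_{3,D}$ leaves at least four distinct eigenvalues unless $B_1Z_A=0$.
\end{theorem}
\begin{proof}
The formula for $r$ follows from $S_{12}=B_1(A_W^{-1}B_2^T)$, and $\sigma_j<1$ because $S$ is positive definite. The matrices $Q_i=A_W^{-1/2}B_i^TS_{ii}^{-1/2}$ have orthonormal columns, $Q_1^TQ_2=S_{11}^{-1/2}S_{12}W_2^{-1/2}$, and
\[
\Pc_{3,D}^{-1/2}\K\Pc_{3,D}^{-1/2}=\begin{bmatrix}I-Q_2Q_2^T&\sqrt2\,Q_1&Q_2\\ \sqrt2\,Q_1^T&0&0\\ Q_2^T&0&0\end{bmatrix}.
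\]
Taking a Schur complement, we find that the characteristic polynomial is $\lambda^{m-n}\det L(\lambda)$, where
\[
L(\lambda)=(\lambda^2-\lambda)I+(\lambda-1)Q_2Q_2^T-2Q_1Q_1^T .
\]
The singular value decomposition of $Q_1^TQ_2$ provides orthonormal bases $\{u_i\}$ of $\range(Q_1)$ and $\{v_j\}$ of $\range(Q_2)$ such that $u_j^Tv_j=\sigma_j$ for $j\le r$ and all other products $u_i^Tv_j$ vanish. This splits $\R^n$ into mutually orthogonal subspaces that are invariant under $L(\lambda)$. The orthogonal complement of $\range(Q_1)+\range(Q_2)$ contributes $(\lambda^2-\lambda)^{n-m}$ to the determinant. Each of the $m-k-r$ lines spanned by a $u_i$ with $i>r$ contributes $\lambda^2-\lambda-2$. Each of the $k-r$ lines spanned by a $v_j$ with $j>r$ contributes $\lambda^2-1$. For $j\le r$, the plane spanned by $u_j$ and $v_j$ contributes
\[
(\lambda^2-1)(\lambda^2-\lambda-2)+2(\lambda-1)\sigma_j^2=(\lambda-1)\bigl[(\lambda+1)^2(\lambda-2)+2\sigma_j^2\bigr].
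\]
Multiplying these factors gives the stated spectrum. The left side of \eqref{eq:cubic} equals $0$ at $-1$ and $2$, and it equals $2$ at $0$ and $\pm\sqrt3$. This locates the roots.
\end{proof}

Three eigenvalues are nevertheless compatible with the $3\times3$ block diagonal form for every such splitting, if we augment with all of $B$ as in \cite{GS}. Put $\Phi=S_{12}W_2^{-1}$ and $\Sigma=S_{11}-\Phi W_2\Phi^T$. The matrix $\Sigma$ is a Schur complement of $S$, so it is positive definite.

\begin{proposition}\label{prop:3block}
Let $\omega>0$, and let $N_2\in\R^{k\times k}$ be positive definite and small enough that $N_1=\omega\Sigma-\Phi N_2\Phi^T$ is positive definite. Put $N=\diag(N_1,N_2)$ and $\Pc=\diag(A+B^TN^{-1}B,\,N_1,\,N_2)$. Then $\Pc^{-1}\K$ has eigenvalues $1$, $-1$, and $-1/(1+\omega)$, with multiplicities $n$, $k$, and $m-k$.
\end{proposition}
\begin{proof}
Let $M=A+B^TN^{-1}B$ and $S'=BM^{-1}B^T$. For any $g\in\R^m$,
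\[
\K\,\bigl(A_W^{-1}B^TS^{-1}g;\ (W-S^{-1})g\bigr)=(0;g).
\]
The same identity holds with $(N^{-1},M,S')$ in place of $(W,A_W,S)$. Since $\K$ is nonsingular, we recover the identity $(S')^{-1}-N^{-1}=S^{-1}-W$ of \cite{GG}. Block inversion of $S$ gives $S^{-1}-W=J\Sigma^{-1}J^T$, where $J^T=[\,I\ \ {-\Phi}\,]$. As $J^TNJ=\omega\Sigma$, the matrix $J\Sigma^{-1}J^TN$ is $\omega$ times a projector of rank $m-k$. Consequently $N^{-1}S'=(I+J\Sigma^{-1}J^TN)^{-1}$ is diagonalizable, with eigenvalues $1$ ($k$ times) and $1/(1+\omega)$ ($m-k$ times).

Let $S'y=\nu Ny$ with $y\neq0$, and put $x=M^{-1}B^Ty$. Then $\K(0;y)=\Pc(x;0)$ and $\K(x;0)=\Pc((1-\nu)x;\nu y)$. On the plane spanned by $(x;0)$ and $(0;y)$, the eigenvalues of $\Pc^{-1}\K$ are therefore $1$ and $-\nu$. As in the proof of Theorem~\ref{thm:main}, the remaining $n-m$ eigenvalues come from $\ker(B)$ and equal $1$.
\end{proof}

\begin{remark}
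Here $\kappa=1+\omega$ can be arbitrarily close to $1$. The rank restriction in Theorem~\ref{thm:kappa} therefore cannot be dropped.
\end{remark}

\section{The case of a nonzero trailing block}\label{sec:C}

We return to the matrix $\K_C$ of \eqref{eq:KC} and assume that both diagonal blocks are singular. Let the columns of $Z_C$ form a basis of $\ker(C)$, and put
\[
k=\nulls(A)\ge1,\qquad \ell=\nulls(C)\ge1,\qquad h=\rank(Z_C^TBZ_A).
\]
These three numbers are invariant under block congruence. Hence the canonical form of Lemma~\ref{lem:canon} has $h$ blocks $E(0,0)$, has $\ell-h$ blocks $E(1,0)$, and has $k-h$ blocks $E(0,c)$ with $c>0$. The other $n-k-\ell+h$ leading coordinates belong to blocks $[1]$ or to blocks $E(1,c)$ with $c>0$. We call these last blocks \emph{free}.

Our first lemma supplies the constructions. Its second part shows that coupling two summands can remove an eigenvalue that is unavoidable when they are preconditioned separately.

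\begin{lemma}\label{lem:blocks}
Let $c>0$.
\begin{itemize}
\item[(i)] The lists $(1,-1)$, $(2,-1)$, and $(\frac12,-1)$ are attainable for $E(0,0)$, $E(1,0)$, and $E(0,c)$, respectively. For every $p>0$, the list $(p,-1)$ is attainable for $E(1,c)$.
\item[(ii)] The list $(2,\frac12,-1)$ is attainable for $E(0,0)\oplus[1]$, and the list $(2,\frac12,-1,-1)$ is attainable for $E(0,0)\oplus E(1,c)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first three blocks are diagonally congruent to
\[
\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\begin{bmatrix}1&\sqrt2\\ \sqrt2&0\end{bmatrix},\qquad
\begin{bmatrix}0&1/\sqrt2\\ 1/\sqrt2&-1/2\end{bmatrix},
\]
which have the stated eigenvalues. For $E(1,c)$, put $b=\sqrt{p/(1+c)}$ and choose $\hat a,\hat c>0$ with $\hat a-\hat c=p-1$ and $\hat a\hat c=cb^2$. Congruence by $\diag(\sqrt{\hat a},\,b/\sqrt{\hat a})$ turns $E(1,c)$ into $\left[\begin{smallmatrix}\hat a&b\\b&-\hat c\end{smallmatrix}\right]$, which has trace $p-1$ and determinant $-p$.

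(ii) The first claim is Theorem~\ref{thm:spectra} with $(n,m,k)=(2,1,1)$. For the second, take $\Lambda=\diag(2,\frac12)$ and $\Omega=I$. For $\frac25<e<\frac12$ define
\[
f=\sqrt{(2-e)(\tfrac12-e)},\qquad Y=\begin{bmatrix}e&f\\f&e\end{bmatrix},\qquad \delta=\det Y=\tfrac52e-1>0 .
\]
Then $Y$ is positive definite, and we let $G=Y^{1/2}$. In the notation of \eqref{eq:KC}, the blocks of $\K[G]$ are
\[
A'=\Lambda-Y,\qquad B'=G(\Lambda+I),\qquad C'=G(Y^{-1}-\Lambda)G .
\]
Comparing entries shows that $\Lambda-Y=ww^T$ and $Y^{-1}-\Lambda=zz^T/\delta$, where
\[
w=\Bigl(\sqrt{2-e};\ -\sqrt{\tfrac12-e}\Bigr),\qquad z=\Bigl(2\sqrt{\tfrac12-e};\ -\tfrac12\sqrt{2-e}\Bigr).
\]
Thus $A'$ and $C'$ are positive semidefinite of rank one, and $B'$ is nonsingular. The quantity
\[
\tau=\tr\bigl(A'(B')^{-1}C'(B')^{-T}\bigr)=\frac{\bigl(w^T(\Lambda+I)^{-1}z\bigr)^2}{\delta}=\frac{f^2}{\delta}
\]
is invariant under block congruence. It is continuous in $e$, tends to $\infty$ as $e\downarrow\frac25$, and tends to $0$ as $e\uparrow\frac12$. Choose $e$ so that $\tau=c$. The canonical form of $\K[G]$ is then $E(a_1,c_1)\oplus E(a_2,c_2)$, where exactly one $a_i$ and exactly one $c_i$ are nonzero and $a_1c_1+a_2c_2=c>0$. It must be $E(0,0)\oplus E(1,c)$, and Lemma~\ref{lem:graph} applies.
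\end{proof}

The second lemma supplies the obstructions.

\begin{lemma}\label{lem:obstruct}
Suppose that $(\lambda,-\mu)$ is attainable for $\K_C$ and that all $\mu_j=1$.
\begin{itemize}
\item[(i)] If $\lambda_1\le1$, then $\lambda_1=1$ and $h=\ell$.
\item[(ii)] If $\lambda_n\ge1$, then $\lambda_n=1$ and $h=k$.
\item[(iii)] If $k+\ell>n$, then $\lambda_i=1$ for some $i$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:graph} we may assume that
\[
A=\Lambda-GG^T,\qquad B=G^T(\Lambda+I),\qquad C=I-G^T\Lambda G .
\]
For $y\in\ker(C)$, the vector $x=\Lambda Gy$ satisfies
\begin{equation}\label{eq:xy}
G^Tx=y,\qquad Ax=(\Lambda-\Lambda^{-1})x .
\end{equation}

(i) Let $y\in\ker(C)$ be nonzero, and let $x=\Lambda Gy$, which is nonzero by \eqref{eq:xy}. Then $0\le x^TAx=x^T(\Lambda-\Lambda^{-1})x\le0$, so $Ax=0$ and $\Lambda x=x$. Hence $\lambda_1=1$. Moreover $y^TBx=2x^Tx>0$. Since $y$ was arbitrary, $Z_C^TBZ_A$ has full row rank $\ell$.

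(ii) Let $x\in\ker(A)$ be nonzero, and put $y=G^Tx$, so that $Gy=\Lambda x$. Then $0\le y^TCy=x^T(\Lambda-\Lambda^3)x\le0$, so $Cy=0$ and $\Lambda x=x$. Hence $\lambda_n=1$. Again $y^TBx=2x^Tx>0$, so $Z_C^TBZ_A$ has full column rank $k$.

(iii) By \eqref{eq:xy}, the subspace $\Lambda G\ker(C)$ of $\R^n$ has dimension $\ell$. It therefore shares a nonzero vector $x$ with $\ker(A)$, and \eqref{eq:xy} gives $\Lambda x=\Lambda^{-1}x$.
\end{proof}

\begin{theorem}\label{thm:C}
Let $\K_C$ in \eqref{eq:KC} be nonsingular, with $A$ and $C$ positive semidefinite and singular. The least number of distinct eigenvalues of $\Pc^{-1}\K_C$, over all positive definite $\Pc=\diag(M,N)$, is
\[
\begin{cases}
2&\text{if }h=k=\ell,\\
4&\text{if }h<\min(k,\ell)\text{ and }k+\ell>\max(n,m),\\
3&\text{in all other cases.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Negating $\K_C$ and swapping its two blocks gives $\left[\begin{smallmatrix}C&-B\\-B^T&-A\end{smallmatrix}\right]$, which is of the same type. This operation exchanges $(n,k)$ with $(m,\ell)$, preserves $h$, and negates every attainable list. We refer to it as \emph{reflection}.

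We begin with the upper bounds. Apply Lemma~\ref{lem:blocks}(i) to each summand of the canonical form, so that every negative eigenvalue is $-1$. The positive values used are $1$ if $h>0$, $2$ if $\ell>h$, and $\frac12$ if $k>h$. At least one of them is used, and the free blocks can be given that value. This yields at most four distinct eigenvalues in all cases, at most three if $h=\min(k,\ell)$, and two if $h=k=\ell$.

If $k+\ell\le n$, there are $n-k-\ell+h\ge h$ free blocks. Pair each $E(0,0)$ with a free block of its own and apply Lemma~\ref{lem:blocks}(ii) to the pairs. Treat the other summands as before, giving the value $2$ to any free blocks left over. All eigenvalues then lie in $\{2,\frac12,-1\}$. By reflection, three values also suffice if $k+\ell\le m$.

We turn to the lower bounds. Both signs occur, so there are at least two distinct eigenvalues. Suppose that there are exactly two, and scale them to be $p$ and $-1$. One of parts (i) and (ii) of Lemma~\ref{lem:obstruct} applies and gives $p=1$. Then both parts apply, so $h=k=\ell$.

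Finally, let $h<\min(k,\ell)$ and $k+\ell>\max(n,m)$, and suppose that some attainable list has at most three distinct values. One sign then carries a single value. After reflection and scaling we may assume that all $\mu_j=1$. Parts (i) and (ii) of Lemma~\ref{lem:obstruct} give $\lambda_1>1>\lambda_n$, and part (iii) shows that $1$ is an eigenvalue as well. Together with $-1$ this makes four distinct values, a contradiction.
\end{proof}

\begin{remark}
For $C=0$ we have $\ell=m$ and $h=k$, and the theorem gives two eigenvalues if $k=m$ and three if $0<k<m$. The value four does occur: take $B=I$, $A=\diag(0,1,0)$, and $C=\diag(0,0,1)$, for which $n=m=3$, $k=\ell=2$, and $h=1$.
\end{remark}

\section{Discussion and conclusions}

For the matrix \eqref{eq:K} with $0<k<m$, positive definite block diagonal preconditioning can always reduce the spectrum to three points, and never to two. Minimal independence is not needed for this, and neither is the fourth eigenvalue of \cite{BG24}: it is enough to replace $S^{-1}$ by $2S^{-1}-W$. More generally, the attainable spectra depend on $\K$ only through $n$, $m$, and $k$, and Theorem~\ref{thm:spectra} lists them all. With a singular semidefinite trailing block, four eigenvalues always suffice, and Theorem~\ref{thm:C} says when four are required.

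The lower bounds are specific to block diagonal preconditioners. A general positive definite preconditioner, such as $(\K^2)^{1/2}$, can leave only $\pm1$; see \cite{GMPS,PP} for factored preconditioners with this spectrum. All of our results also concern exact blocks. Like $\mathcal{M}_k$, the preconditioner $\Pc_*$ requires a suitable weight of rank $k$, and in large problems the solves with $A_W$ and $S$ must be approximated. We have not tested how much of the gain survives such approximations. The preconditioners of Section~\ref{sec:C} are built from a canonical form, so they show what is possible but are not cheap to compute. Finding inexpensive versions of them for particular applications remains open.

\end{document}
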